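# Low-temperature entropy and thermal defects in dense Ising networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dense Ising networks in zero field, with independent centered couplings of bounded third moment. Suppose that the variances are given by a matrix $S$ indexed by finitely many species, with no convexity assumed. We prove that the entropy per spin has only two possible behaviours as $T\to0$. Either $s(T)\sim\kappa T$, where $\kappa>0$ is the coefficient of a gas of independent two-level defects, or $s(T)\asymp T^2$. This covers all restricted and deep Boltzmann machines without biases. At every temperature, $c\min\{1,T^2/\max S\}\le s(T)\le2\operatorname{Cap}(S)T^2$, where $\operatorname{Cap}(S)$ is the capacity of the variance matrix and $c$ is absolute. The lower bound extends to arbitrary bounded site-dependent variances. Finally, suppose that the ratios of the entries of $S$ are close to one and that its quadratic form is strictly convex on the simplex. Then the defects, counted by the variational order parameter, are asymptotically distributed according to the equilibrium measure of $S$, whatever the sizes of the species.

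## Contents

1. Introduction
2. Model, order parameter, and results
3. Cavity field of a single species
4. Stability and entropy bounds
5. Linear and quadratic regimes
6. Distribution of the defects
7. Examples
8. Conclusions

## 1 Introduction

Franchini's Blanket theory [1] pictures a dense network at low temperature as a dilute gas of defects with linear energies. It arrives at a cavity functional for general coupling variances and leaves the selection of the physical profile as a mathematical problem. Three basic questions about the gas depend on that selection. How many defects are there at temperature $T$? When is their entropy that of independent defects? In a heterogeneous network, which sites carry them?

There are two classical pictures. Independent two-level systems with a positive density of small excitation energies have entropy linear in $T$ [2]. For the Sherrington–Kirkpatrick (SK) model, Thouless, Anderson and Palmer [3] argued that stability depletes the small fields and makes the entropy quadratic, and Pankov [4] computed $s\approx0.721\,T^2$. The closest rigorous results concern SK. Lopatto [5] proved full replica symmetry breaking, and H.-B. Chen [6] deduced $T^2<1-q_{\rm EA}<2T^2$. For heterogeneous networks, the free energy was found by Panchenko [7] in the convex case, and by Chen, Issa and Mourrat [8] without convexity in zero field.

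We start from the formula of [8] and show that, with finitely many species, these two pictures exhaust the possibilities. If a species has a surplus of small cavity fields at some scale, stability forces the hierarchical exponent to be small at that scale. A small exponent cannot deplete the small fields, so the surplus persists down to zero temperature. When no surplus appears, the species compete for a number of defects limited by the capacity of $S$. For weak heterogeneity, we show that this competition is a descent of the quadratic form of $S$. We use the shape inequalities of [5] and a covariance argument of [6]. We assume neither full replica symmetry breaking nor uniqueness of the order parameter, and we do not use the hierarchical construction of [1].

Section 2 states the results. Section 3 treats one species, and Section 4 couples the species through stability. Section 5 proves the dichotomy, and Section 6 locates the defects. Section 7 applies the results to communities and to Boltzmann machines.

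## 2 Model, order parameter, and results

### 2.1 Networks and variational formula

A *network* consists of a finite set of species, proportions $\lambda_a>0$ with sum one, and a nonzero symmetric irreducible matrix $S$ with nonnegative entries. The $N$ sites are divided into species with limiting proportions $\lambda_a$. The couplings $J_{ij}$, $i<j$, are independent and centered, with uniformly bounded third absolute moments. They have variance $S_{ab}$ when $i$ and $j$ belong to species $a$ and $b$. With $\beta=1/T$, set

$$H_N(\sigma)=\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad F_N(T)=\frac TN\,\mathbb E\log\sum_{\sigma\in\{-1,1\}^N}e^{-\beta H_N(\sigma)}.$$

The function $F_N$ is convex, and $s_N=F_N'$ is the mean Gibbs entropy per spin. Replacing the couplings by Gaussians changes $F_N$ by $o(1)$ [9; 1, Sec. 2.1]. We write

$$\xi(y)=\tfrac12\,y\cdot Sy,\qquad Q_a=(S\lambda)_a,\qquad S_a^-=\min\{S_{ab}:S_{ab}>0\},$$

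and $\lambda q$ for the vector $(\lambda_aq_a)_a$.

A *path* is a bounded, nondecreasing, right-continuous function $\theta:[0,\beta)\to[0,\infty)$. We set $\theta(0-)=0$ and $\theta(\beta)=\theta(\beta-)$. Its argument $\gamma$ is $\beta$ times the hierarchical exponent. Its inverse $g(t)=|\{\gamma:\theta(\gamma)\le t\}|$ satisfies

$$g\le\gamma\ \text{ on }[0,\theta(\gamma)),\qquad g\ge\gamma\ \text{ on }[\theta(\gamma-),\infty).\tag{2.1}$$

For $Q\ge\theta(\beta)$, let $\Phi$ solve the Parisi equation

$$\partial_t\Phi+\tfrac12(\Phi''+g\,\Phi'^2)=0,\qquad\Phi(Q,x)=T\log(2\cosh\beta x),$$

where primes denote derivatives in $x$. Put $m=\Phi'$ and $\chi=\Phi''>0$. The cavity field solves $dX=g\,m\,dt+dW$ with $X_0=0$, and has density $P(t,x)$. The process $M_t=m(t,X_t)$ is a martingale, and we define

$$u(t)=\mathbb E(1-M_t^2),\qquad v(t)=-\dot u(t)=\mathbb E\chi(t,X_t)^2,$$

$$\Psi(\theta)=\Phi(0,0)-\tfrac12\beta Q,\qquad\Gamma_\theta(\gamma)=1-u(\theta(\gamma)).$$

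For $t\ge\theta(\beta)$ we have $g=\beta$ and $m=\tanh\beta x$. Hence $u,v,\Psi,\Gamma_\theta$ do not depend on $Q$.

We use the following results of [8, Theorem 1.1, Propositions 2.2 and 2.5]. The functional $\Psi$ is concave, with gradient $-\frac12\Gamma_\theta$ in $L^2(d\gamma)$. Moreover $F_N\to F$, where

$$F(T)=\inf_q\Big\{\sum_a\lambda_aI(q_a)+\frac12\int_0^\beta[\xi(\lambda)-\xi(\lambda q)]\,d\gamma\Big\},\qquad I(q_a)=\sup_\theta\Big\{\Psi(\theta)+\frac12\int_0^\beta\theta q_a\,d\gamma\Big\},\tag{2.2}$$

and $q_a,\theta$ range over paths. In the notation of [8], the time parameter is $\beta^2/2$ and the paths are $\beta^2\theta(\beta r)/2$ and $\lambda_aq_a(\beta r)$.

The functional $I$ is convex and lower semicontinuous. It is infinite unless $q_a\le1$, because $\Gamma_\theta\le1$. By Helly's theorem the infimum is attained. **At each temperature, $q$ denotes an arbitrary minimizer.** We attach to species $a$ the path $\theta_a=(S(\lambda q))_a$, the horizon $Q_a$, and the corresponding functions $u_a,P_a,\dots$. Set

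$$D_a[\gamma]=\lambda_a(1-q_a(\gamma)),\qquad\mathbf D=(D_a)_a,\qquad D=\sum_aD_a.$$

The number $q_a(\beta)$ is the Edwards–Anderson parameter of species $a$. We call $D_a[\beta]$ its *defect density*. It measures thermal disorder within one state, rather than distance to a fixed ground state.

### 2.2 Results

The capacity of $S$ is

$$\operatorname{Cap}(S)=\Big(\min\Big\{p\cdot Sp:\ p\ge0,\ \sum_ap_a=1\Big\}\Big)^{-1}.$$

It is finite exactly when all $S_{aa}$ are positive. A minimizing $p$ is an *equilibrium measure*. Neither depends on $\lambda$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every network and every $T>0$, the limit $s(T)=\lim s_N(T)$ exists and*

$$c\min\Big\{1,\frac{T^2}{\max S}\Big\}\le s(T)\le2\operatorname{Cap}(S)\,T^2,\qquad s(T)\le D[\beta]\le2e^2s(T).$$

**Corollary 2.** *Drop the division into species, and suppose only that $0\le v_-\le\operatorname{Var}J_{ij}\le v_+$, keeping the other assumptions on the couplings. Then*

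$$c\min\{1,T^2/v_+\}\le\liminf s_N(T)\le\limsup s_N(T)\le2T^2/v_-.$$

**Theorem 3 (dichotomy).** *For every network, $\kappa=\lim_{T\to0}s(T)/T$ exists, is finite, and equals*

$$\kappa=\frac{\pi^2}6\lim_{T\to0}\sum_a\lambda_aP_a(\theta_a(\beta),0).\tag{2.3}$$

*If $\kappa=0$, then $s(T)\asymp T^2$ as $T\to0$. Moreover:*

1. *$\kappa=0$ if all $S_{aa}$ are positive.*
2. *$\kappa>0$ if some species with $S_{aa}=0$ satisfies either $Q_a\le c_1\lambda_aS_a^-$, where $c_1>0$ is absolute, or $\sum_{b:S_{ab}>0}S_{ab}/S_{bb}<1/12$.*
3. *Among networks with a given pattern of zero entries, the set $\{\kappa>0\}$ is open.*

Let $\operatorname{ent}(m)$ be the entropy of a spin with mean $m$. Since $\int\operatorname{ent}(\tanh y)\,dy=\pi^2/6$, formula (2.3) is the entropy coefficient of independent spins whose fields have these densities at zero.

**Theorem 4 (location of the defects).** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Suppose that $1\le S_{ab}\le1+\varepsilon_0$ for all $a,b$, and that $p\cdot Sp$ is strictly convex on the simplex. Let $p^*$ be the equilibrium measure and put $\omega_a=(Sp^*)_a-p^*\cdot Sp^*\ge0$. Then, for all proportions $\lambda$, as $T\to0$,*

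$$\frac{D_a[\beta]}{D[\beta]}\longrightarrow p_a^*,\qquad T^{2+C\omega_a+o(1)}\le D_a[\beta]\le T^{2+c\omega_a+o(1)}.$$

By rescaling $T$, the hypothesis on the entries amounts to $\max S\le(1+\varepsilon_0)\min S$. Below, $c$ and $C$ are absolute, except in Section 5, where they may depend on the network.

## 3 Cavity field of a single species

### 3.1 Comparison and shape inequalities

Write $\tau=Q-t$, and let $\varphi_t$ be the centered Gaussian density of variance $t$. The $x$-derivatives of $m$ are bounded and depend continuously on $g\in L^1$ [10]. Girsanov's theorem gives, as in [6, Lemma 3.6],

$$P(t,x)=\varphi_t(x)\,\mathbb E\exp\Big\{g(t)\Phi(t,x)-\int_{[0,t]}\Phi(r,B_r)\,dg(r)\Big\},\tag{3.1}$$

where $B$ is a Brownian bridge from $0$ to $x$. We may therefore compute with smooth $g$ vanishing near zero and pass to the limit. Differential inequalities in $t$ then hold almost everywhere.

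Two comparisons will be used. The first is in the spirit of [11]:

$$\tilde g\le g,\quad\tilde\beta\le\beta\quad\Longrightarrow\quad\tilde u\ge u.\tag{3.2}$$

Indeed, the maximum principle gives $\tilde m\le m$ on $x\ge0$, so $|\tilde X_t|$ is stochastically smaller than $|X_t|$.

For the second, let $\tilde\Phi$ solve the same equation as $\Phi$ on $[0,t]$, with $\Delta=\tilde\Phi-\Phi$ bounded. If $g\le G$ on $[0,t)$, Itô's formula shows that $e^{G\Delta}$ is a submartingale along $X$. Thus

$$\Delta(0,0)\le G^{-1}\log\mathbb Ee^{G\Delta(t,X_t)}.\tag{3.3}$$

Put $z=-\chi'/(2\chi)$ and $w=gm-P'/P$. Lopatto [5, Propositions 3.1 and 4.1] proves, for an arbitrary nondecreasing coefficient, that on $x\ge0$

$$z\ge gm,\qquad z'\ge g\chi,\qquad(z^2+3g\chi-2z')'\ge0,\qquad w'\ge1/t,\qquad w''\le0.\tag{3.4}$$

These are stated there for $g(t)>0$ and extend to $g(t)=0$ by continuity.

### 3.2 Width of the response and density at the origin

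We follow two scalar functions,

$$\ell(t)=1/\chi(t,0),\qquad\Pi(t)=P(t,0)/\varphi_t(0).$$

They satisfy $\ell(Q)=T$ and $\Pi(0)=1$. Put $R=\sqrt{Q+T^2}$ and

$$\mu=\max\{g,\ 1/(2\ell),\ (2\tau+T^2)^{-1/2}\}.$$

**Lemma 5.** *With an absolute constant $c_0>0$,*

$$\chi\ge\mu(1-m^2),\qquad g\ell\le1,\qquad T^2\le\ell^2\le2\tau+T^2,\tag{3.5}$$

$$0\le P'/P+x/t\le gm\qquad(x\ge0),\tag{3.6}$$

$$c_0\Pi\ell/R\le u\le\pi P(t,0)/\mu,\qquad\tfrac12\mu^2u\le v\le\pi P(t,0)/\ell,\tag{3.7}$$

$$\dot\ell\le\min\Big\{0,\ g-\frac2{3\ell}\Big\},\qquad0\le-\frac{\dot\Pi}\Pi\le\frac g\ell.\tag{3.8}$$

*If $g\le G\le\beta$ on $[t_1,t_2)\subset[0,Q]$, then*

$$\Pi(t_2)\ge\Pi(t_1)\exp\{-\tfrac32-3G^2\tau(t_1)\}.\tag{3.9}$$

*Proof.* The inequality $z'\ge g\chi$ says that $\chi-g(1-m^2)$ is a concave function of $m$. It vanishes at $m=\pm1$. Hence it is nonnegative and at least $(1/\ell-g)(1-|m|)$. This gives the first two terms in $\mu$.

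For the third, put $\mu_0=(2\tau+T^2)^{-1/2}$ and $Z=\chi-\mu_0(1-m^2)$. Then $Z=0$ at $\tau=0$, and

$$(\partial_\tau-\tfrac12\partial_x^2-gm\partial_x)Z=(g-\mu_0)\chi^2+\mu_0^3(1-m^2)\ge-\mu_0[\chi+\mu_0(1-m^2)]Z.$$

So $Z\ge0$. This proves (3.5), except for $\ell\ge T$, which follows from (3.8).

The upper bound in (3.6) is $w\ge x/t$. The function $y=P'/P+x/t$ is bounded by (3.1), and vanishes at $x=0$ and for small $t$. From $\partial_tw=\frac12w''-ww'+\dot gm$ we obtain

$$(\partial_t-\tfrac12\partial_x^2+w\partial_x)y=g\chi(2z-gm+w)+(w-x/t)/t\ge0\qquad(x\ge0).$$

The maximum principle gives $y\ge0$.

By (3.5) and (3.6), $P\sqrt{1-m^2}$ is nonincreasing in $|x|$. As in [6, Proposition 2.3], we apply Chebyshev's covariance inequality, here for the arcsine law of $m$. With $\mathcal I=\int_{-1}^1P\,dm$,

$$\mathcal I\le\pi P(t,0),\qquad\int_{-1}^1(1-m^2)P\,dm\ge\mathcal I/2.$$

Now $u=\int(1-m^2)\chi^{-1}P\,dm\le\mathcal I/\mu$, and $v=\int\chi P\,dm$ lies between $\mu\mathcal I/2$ and $\mathcal I/\ell$. Also $P\ge\Pi\varphi_t$ by (3.6), and $|m|\le\frac12$ for $|x|\le\ell/2$. Therefore $u\ge\frac34\Pi\,\mathbb P(|W_t|\le\ell/2)\ge c_0\Pi\ell/R$. This proves (3.7).

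The equation for $\chi$ at $x=0$ reads $\dot\ell=g-\ell z'(0)$, which is nonpositive by (3.4). The third inequality in (3.4) gives $z'\le z'(0)+z^2/2$. With $2\alpha^2=z'(0)$, it follows that $z\le2\alpha\tan\alpha x$ and $\chi\ge\ell^{-1}\cos^4\alpha x$ on $[0,\pi/2\alpha)$. Since $\int_0^\infty\chi\,dx=1$,

$$z'(0)\ge2(3\pi/16)^2\ell^{-2}\ge\tfrac23\ell^{-2}.$$

The forward equation at $x=0$ reads $\dot\Pi/\Pi=\frac12y'(0)-g/\ell$, and $0\le y'(0)\le g/\ell$ by (3.6). This proves (3.8).

Finally, (3.8) gives $\int_{t_1}^{t_2}dt/\ell\le\frac32[\ell(t_1)+G\tau(t_1)]$. By (3.5), $G\ell(t_1)\le1+G^2\tau(t_1)$. This proves (3.9). ∎

## 4 Stability and entropy bounds

Square brackets denote evaluation at $t=\theta_a(\gamma)$, as in $u_a[\gamma]$. In particular, $\tau_a[\gamma]=(S\mathbf D[\gamma])_a$.

### 4.1 Stationarity and stability

**Lemma 6.** *Every minimizer satisfies $q_a=\Gamma_{\theta_a}$. Thus $D_a[\gamma]=\lambda_au_a[\gamma]$.*

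*Proof.* Concavity gives $I(\Gamma_\theta)=\Psi(\theta)+\frac12\int\theta\,\Gamma_\theta$ for every path $\theta$. Vary $q_a$ towards $\bar q_a=\Gamma_{\theta_a}$ in (2.2). Convexity of $I$ yields

$$I(q_a)\le I(\bar q_a)-\frac12\int\theta_a(\bar q_a-q_a)=\Psi(\theta_a)+\frac12\int\theta_aq_a.$$

So $\theta_a$ attains the supremum defining $I(q_a)$. Differentiate in the directions $\mathbf 1_{[\gamma,\beta)}$ and $\pm\theta_a$. This shows that $\phi_a(\gamma)=\int_\gamma^\beta(\bar q_a-q_a)$ is nonnegative and vanishes on the support of $d\theta_a$.

Let $U$ be a component of the complement of this support in $(0,\beta)$, and choose $b$ with $S_{ab}>0$. Then $q_b$ is constant on $U$, so $\phi_b$ is concave there. If $\theta_b$ were not constant on $U$, then $\phi_b$ would vanish at a point of $U$, hence throughout $U$. This would make $\bar q_b$, and therefore $\theta_b$, constant. So $\theta_b$ is constant on $U$, and consequently so is $q_a$.

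Thus $\phi_a$ is affine on $U$. It vanishes at the right endpoint. It also vanishes at the left endpoint, unless $\theta_a=0$ on $U$, in which case its slope is $q_a\ge0$. In either case $\phi_a=0$ on $U$. ∎

Take any family of paths $q$, with $\theta=S(\lambda q)$, and any paths $\tilde\theta_a$. Inserting $\tilde q_a=\Gamma_{\tilde\theta_a}$ in (2.2) gives

$$F(T)\le\sum_a\lambda_a\Psi(\tilde\theta_a)+\frac12\int_0^\beta\Big[\xi(\lambda)+\xi(\lambda q)+\sum_a\lambda_a(\tilde\theta_a-\theta_a)\tilde q_a-\xi(\lambda(\tilde q-q))\Big]d\gamma.\tag{4.1}$$

Equality holds when $q$ is a minimizer and $\tilde\theta=\theta$. The last term can be dropped wherever all components of $\tilde q-q$ have the same sign, because $S$ has nonnegative entries. This observation replaces convexity.

Let $q$ be a minimizer again. Suppose that $\theta$ jumps at $\gamma>0$ and $0\le y\le\theta(\gamma)-\theta(\gamma-)$, or that $\gamma=\beta$ and $y\ge0$. Use $\tilde\theta=\theta+y\mathbf 1_{[\gamma-\epsilon,\gamma)}$ in (4.1). Outside this interval, $\tilde q\le q$ by (3.2). Divide by $\epsilon$ and let $\epsilon\to0$. With $t_a=\theta_a(\gamma-)$, we obtain

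$$\sum_a\lambda_a\int_0^{y_a}[u_a(t_a+r)-u_a(t_a+y_a)]\,dr\ \ge\ \xi\big(\lambda[u(t)-u(t+y)]\big).\tag{4.2}$$

**Lemma 7.** *At every point in the closure of the range of $\theta$, the matrix $\big(\sqrt{\lambda_av_a}\,S_{ab}\sqrt{\lambda_bv_b}\big)$ has norm at most one.*

*Proof.* The closure is totally ordered, and its points satisfy $t=S(\lambda(1-u(t)))$. At an accumulation point, difference quotients give a nonnegative eigenvector of $S\operatorname{diag}(\lambda v)$ with eigenvalue one. By irreducibility, the spectral radius is one.

An isolated point equals $\theta(\gamma-)$, where $\gamma=\beta$ or $\theta$ jumps at $\gamma$. By Lemma 6 and irreducibility, all coordinates jump together. Hence (4.2) holds for all small $y\ge0$. Its second-order term is $\sum_a\lambda_av_ay_a^2\ge2\xi(\lambda vy)$, and the Perron–Frobenius theorem concludes the proof. ∎

This is the multi-species form of the de Almeida–Thouless condition [12]. At $\gamma$ and at $\gamma-$, (2.1) and (3.7) give $\lambda_av_a\ge\gamma^2D_a/2$. So the matrix $(\sqrt{D_a}S_{ab}\sqrt{D_b})$ has norm at most $2/\gamma^2$. Testing the two matrices on $(\sqrt{D_a})$ and $(\sqrt{\lambda_av_a})$, and bounding single entries by the norm, gives

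$$\gamma^2\sum_aD_a\tau_a\le2D,\qquad\tfrac12\gamma^2D\le\sum_a\lambda_av_a\le\operatorname{Cap}(S),\qquad\gamma^4S_{ab}^2D_aD_b\le4.\tag{4.3}$$

### 4.2 Entropy and defect density

For another temperature $T_1=1/\beta_1$, restrict the minimizer $q$ to $[0,\beta_1)$, or extend it by its last value. Apply (4.1) at $T_1$ with $\tilde\theta=\theta$. By (3.2), the components of $\tilde q-q$ have a common sign. Hence

$$F(T_1)\le\sum_a\lambda_a\Psi_{T_1}(\theta_a)+\frac12\int_0^{\beta_1}[\xi(\lambda)+\xi(\lambda q)]\,d\gamma.\tag{4.4}$$

Compute $\Psi_{T_1}$ with horizon $t_a^*=\theta_a(\beta)$. Replacing its coefficient $g\wedge\beta_1$ by $g$ can only increase it. Applying (3.3) to the change of terminal condition gives

$$F(T_1)\le F(T)+(T_1-T)\sum_a\lambda_a\mathbb E\operatorname{ent}(M^a_{t_a^*})+\tfrac12(\beta_1-\beta)\,\xi(\mathbf D[\beta])+o(|T_1-T|).$$

The convex function $F$ is therefore differentiable. Consequently $s_N\to s=F'$, and

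$$s(T)=\sum_a\lambda_a\mathbb E\operatorname{ent}(M^a_{t_a^*})-\tfrac12\beta^2\xi(\mathbf D[\beta]).\tag{4.5}$$

Continue each diffusion for all $t\ge t^*$. There $\chi=\beta(1-m^2)$, so (3.7) gives $\frac12\beta^2u\le-\dot u\le\beta^2u$. By Itô's formula,

$$\mathbb E\operatorname{ent}(M_{t^*})=\frac{\beta^2}2\int_{t^*}^\infty u\,dt\le u(t^*).$$

Thus $s\le D[\beta]\le2\operatorname{Cap}(S)T^2$.

Next take $\gamma=\beta$ and $y=S\mathbf D[\beta]$ in (4.2). Expanding the quadratic form yields

$$\sum_a\lambda_a\int_{t_a^*}^{Q_a}u_a\,dt\ge\xi(\mathbf D[\beta])+\xi(\lambda u(Q))\ge\xi(\mathbf D[\beta]).$$

By (4.5), Jensen's inequality and (4.3),

$$s\ge\frac{\beta^2}2\sum_a\lambda_a\int_{Q_a}^\infty u_a\,dt\ge\frac12\sum_aD_a[\beta]\,e^{-\beta^2\tau_a[\beta]}\ge\frac{D[\beta]}{2e^2}.$$

### 4.3 Lower bound at every scale

**Lemma 8.** *If $\max S\le2$ and $1\le\gamma\le\beta$, then*

$$\Sigma[\gamma]:=\sum_a\frac{D_a[\gamma]}{\ell_a[\gamma]}\ge\frac c\gamma.$$

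*Consequently $D[\beta]\ge cT^2$ and $\gamma^2D[\gamma]\ge c/\operatorname{Cap}(S)$.*

*Proof.* We have $\tau_a\le2D$. If $D[\gamma]\ge\gamma^{-2}$, then $\ell_a[\gamma]^2\le5D[\gamma]$, and the bound follows.

Otherwise choose $\gamma'\le\gamma$ with $D[\gamma']\le\gamma^{-2}\le D[\gamma'-]$. By (4.3), the species with $\gamma'^2\tau_a[\gamma'-]\le4$ carry at least half of $D[\gamma'-]$. Fix one of them and put $t'=\theta_a(\gamma'-)$. Apply (3.9) on $[t',\theta_a(\gamma'))$ with $G=\gamma'$, and on $[\theta_a(\gamma'),\theta_a(\gamma))$ with $G=\gamma$. This gives $\Pi[\gamma]\ge c\,\Pi(t')$.

We also have

$$\frac{\Pi(t')}R\ge\frac{c\,u(t')}{\sqrt{\tau(t')+T^2}}.$$

If $t'\ge R^2/2$, this follows from (3.7). If not, then $R^2\le2(\tau(t')+T^2)$, so $\gamma'^2Q\le10$. In that case (3.9) on $[0,t')$ gives $\Pi(t')\ge c$, and the inequality follows from $u\le1$.

By (3.7), $u[\gamma]/\ell[\gamma]\ge c\,u(t')/\sqrt{D[\gamma'-]}$. Summing over these species gives $\Sigma[\gamma]\ge c\sqrt{D[\gamma'-]}\ge c/\gamma$.

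Finally, $\Sigma[\beta]=\beta D[\beta]$. By Cauchy–Schwarz, (3.7) and (4.3), $\Sigma^2\le8D\sum_a\lambda_av_a\le8D\operatorname{Cap}(S)$. ∎

Rescale so that $\max S=1$. Lemma 8 gives $s(T)\ge cT^2$ for $T\le1$, and $s$ is nondecreasing. This completes the proof of Theorem 1.

*Proof of Corollary 2.* We may assume Gaussian couplings. Fix $\epsilon>0$. By the weak regularity lemma [13], the variance matrix is within $\epsilon N^2$ in cut norm of its block average over a bounded number of nearly equal classes. Add $\epsilon$ to these averages. Along subsequences they converge to a network with entries in $[v_-+\epsilon,v_++\epsilon]$, whose capacity is at most $1/v_-$.

The covariances of the two Hamiltonians differ uniformly by $O(\epsilon N)$. By Gaussian interpolation, their free energies differ by $O(\beta\epsilon)$. The bounds of Theorem 1, integrated over any interval of positive temperatures, therefore pass to the increments of $F_N$. Convexity gives the claim. ∎

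## 5 Linear and quadratic regimes

### 5.1 Persistence of small fields

The rows of the matrix in Lemma 7 have norm at most one. By (3.7), at $\gamma$ and at $\gamma-$,

$$1\ge\lambda_av_a\sum_bS_{ab}^2\lambda_bv_b\ge\frac{\lambda_au_a}{2(2\tau_a+T^2)}\cdot\frac{S_a^-\gamma^2\tau_a}2.$$

Given $t$ with $g_a(t)>0$, apply this at $\gamma-$ with $\gamma=g_a(t)$, noting that $\theta_a(\gamma-)\le t$. For $\delta\in(0,1]$ and $B=12/(\lambda_aS_a^-)$, we obtain

$$g_a(t)^2u_a(t)\le B/\delta\qquad\text{whenever }Q_a-t\ge\delta T^2.\tag{5.1}$$

This constraint involves species $a$ alone.

**Lemma 9.** *Fix a species and put $Y(t)=BR\ell(t)/(c_0\delta\,\Pi(t))$. If $Y(t_1)\le1/36$, then*

$$\Pi(Q)\ge e^{-\delta-6\sqrt{Y(t_1)}}\,\Pi(t_1),\qquad\tau(t_1)\le\ell(t_1)^2+T^2.$$

*Proof.* While $\tau\ge\delta T^2$, (5.1) and (3.7) give $(g\ell)^2\le Y$. By (3.8),

$$-\dot Y/Y\ge(\tfrac23-2\sqrt Y)\,\ell^{-2}.$$

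So $Y$ stays below $1/36$, and $-\dot Y/Y\ge\frac13\ell^{-2}$. It follows that

$$-\dot\Pi/\Pi\le\sqrt Y\,\ell^{-2}\le-3\dot Y/\sqrt Y,\qquad-\frac d{dt}\ell^2\ge1.$$

Integrate these inequalities. On the remaining interval, of length at most $\delta T^2$, use $-\dot\Pi/\Pi\le g/\ell\le\beta^2$. ∎

### 5.2 Comparison of two temperatures

Define

$$A(\delta)=\frac1\delta\int_{\mathbb R}e^{\delta|y|}\big[(1+e^{-2|y|})^\delta-1\big]\,dy.$$

Then $A(1)=2$ and $A(0+)=\pi^2/12$.

**Lemma 10.** *Let $T<T_1$ and $\delta_a\in(0,1]$. Use the minimizer at $T$, and suppose that $t_a=\theta_a(\delta_a\beta_1)>0$. Then*

$$F(T_1)-F(T)\le\sum_a\lambda_a\Big[A(\delta_a)\,T_1^2P_a(t_a,0)+\tfrac12(1-\delta_a)\beta_1(Q_a-t_a)\Big].$$

*Proof.* Use (4.4) with horizons $Q_a$. Let $\Delta_a$ be the Parisi solution at $T_1$ minus that at $T$. Since $\xi(\lambda)-\xi(\lambda q)\le\sum_a\lambda_a\tau_a[\gamma]$,

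$$F(T_1)-F(T)\le\sum_a\lambda_a\Big[\Delta_a(0,0)+\frac12\int_0^{Q_a}(g_a-\beta_1)_+\,dt\Big].$$

At time $t_a$, the solution at $T_1$ is at most $T_1\log(2\cosh\beta_1x)+\frac12\beta_1(Q_a-t_a)$. The solution at $T$ is at least $|x|+\frac12\int_{t_a}^{Q_a}g_a$, by comparison with affine solutions. Therefore

$$\Delta_a(t_a,x)\le T_1\log(1+e^{-2\beta_1|x|})+\frac12\int_{t_a}^{Q_a}(\beta_1-g_a)\,dt.$$

Before $t_a$ the two coefficients agree and are at most $G=\delta_a\beta_1$. Apply (3.3), the inequality $\log r\le r-1$, and the bound $P_a(t_a,x)\le P_a(t_a,0)e^{G|x|}$ from (3.6). This produces the first term. The two integrals add up to $\frac12\int_{t_a}^{Q_a}(\beta_1-g_a)_+$, and $g_a\ge G$ on this interval. ∎

### 5.3 Proof of Theorem 3

If $\tau_a[\gamma]\ge T^2$, then (5.1) gives $u_a[\gamma]\le C\gamma^{-2}$. Otherwise (3.7) gives $u_a[\gamma]\le CT$ for small $T$. Hence

$$\tau_a[\gamma]\le CD[\gamma]\le C(\gamma^{-2}+T),\qquad s(T)\le CT.\tag{5.2}$$

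Put $\kappa=\liminf s(T)/T$. Choose $T_n\to0$ along which this value is attained and $P_a(\theta_a(\beta),0)\to\rho_a$ for every $a$. By (4.3), the last term of (4.5) is $O(T^2)$. Since $P\ge\Pi\varphi_t$, (4.5) gives

$$\kappa\ge\frac{\pi^2}6\sum_a\lambda_a\rho_a.\tag{5.3}$$

Fix a small $T_1$, apply Lemma 10 with $T=T_n$, and let $n\to\infty$. By (5.2), $t_a$ is close to $Q_a$. We use Lemma 9 with $\delta=\delta_a$. Since $\ell(t_a)\le T_1/\delta_a$,

$$Y(t_a)\le\frac{CT_1}{\delta_a^2\,\Pi(t_a)}.$$

*Species with $\rho_a=0$.* Take $\delta_a=1$. If $\Pi(t_a)\ge36CT_1$ for infinitely many $n$, Lemma 9 gives $\rho_a>0$, a contradiction. So this species contributes $O(T_1^3)$.

*Species with $\rho_a>0$.* Take a small fixed $\delta_a=\delta$. Since $\Pi$ is nonincreasing, $\Pi(t_a)$ is bounded below, and $Y(t_a)=O(T_1)$. Lemma 9 gives

$$\limsup_nP_a(t_a,0)\le(e^\delta+o(1))\rho_a\qquad(T_1\to0).$$

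If $\tau(t_a)\ge T_n^2$, then (3.7) and (5.1) give $\ell(t_a)=O(T_1^2)$. Hence $\tau(t_a)\le O(T_1^4)+T_n^2$ by Lemma 9. This species contributes at most $\lambda_a(A(\delta)e^\delta\rho_a+o(1))T_1^2$.

Let $T_1\to0$ and then $\delta\to0$. With (5.3),

$$\limsup_{T\to0}\frac{F(T)-F(0+)}{T^2}\le\frac{\pi^2}{12}\sum_a\lambda_a\rho_a\le\frac\kappa2.$$

The lower limit is at least $\kappa/2$, by the definition of $\kappa$. Since $F'=s$ is monotone, $s(T)/T\to\kappa$. Equality then holds in (5.3) for every subsequential limit $(\rho_a)$, which proves (2.3).

If $\kappa=0$, all $\rho_a$ vanish, and

$$F(T)-F(0+)\le CT^3\tag{5.4}$$

for small $T$. Thus $s(T)\le[F(2T)-F(0+)]/T\le8CT^2$. Theorem 1 supplies the matching lower bound.

Assertion 1 follows from Theorem 1. The constant and the range of validity in (5.4) are locally uniform in $\lambda$ and in the nonzero entries of $S$. Since $F$ is continuous in these parameters, the set $\{\kappa=0\}$ is closed. This is assertion 3.

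For the first condition in assertion 2, apply Lemma 9 with $t_1=0$ and $\delta=1$. We have $Y(0)\le\sqrt2BR^2/c_0\le1/36$ when $c_1$ and $T$ are small. Hence $\Pi_a\ge e^{-2}$, and $\kappa>0$ by (2.3).

For the second condition, call the sum $\eta<1/12$. By (4.3), $\gamma^2D_b\le2/S_{bb}$. So species $a$ has $g\le\sqrt{2\eta/\tau}$. By (3.8), $\ell\ge\sqrt{2\tau/3}$: this holds at $\tau=0$, and at a point of equality

$$\frac{d\ell}{d\tau}\ge\frac{\sqrt{2/3}-\sqrt{2\eta}}{\sqrt\tau}>\frac d{d\tau}\sqrt{2\tau/3}.$$

Hence $-\dot\Pi/\Pi\le\min\{\sqrt{3\eta}/\tau,\ \beta^2\}$, and $\Pi_a\ge cT^{\sqrt{12\eta}}$. By (3.7) and Theorem 1, $s(T)\ge cT^{1+\sqrt{12\eta}}$. This is not $O(T^2)$, so the dichotomy forces $\kappa>0$. ∎

## 6 Distribution of the defects

Assume that $1\le S_{ab}\le1+\varepsilon\le2$. By (4.3) and Lemma 8,

$$D\le\tau_a\le2D,\qquad\gamma^2D[\gamma]\le2,\qquad\gamma^2D[\gamma]\ge c\quad(1\le\gamma\le\beta).\tag{6.1}$$

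Put $p=\mathbf D/D$ and $d_{ab}=(Sp)_a-(Sp)_b$. Then $\tau_a-\tau_b=D\,d_{ab}$ and $|d_{ab}|\le\varepsilon$.

### 6.1 Response to a change of path

The next lemma says that a species with larger potential $(Sp)_a$ loses defects faster, up to a memory term that decays across scales.

**Lemma 11.** *There are functions $c\le\alpha_{ab}\le C$ and numbers $k_{ab}$, depending on $T$, such that for $4\le\gamma\le\beta$*

$$\log\frac{p_a[\gamma]}{p_b[\gamma]}=k_{ab}-\int_4^\gamma\alpha_{ab}\,d_{ab}\frac{d\gamma'}{\gamma'}+O\Big(|d_{ab}[\gamma]|+\int_0^\beta\min\Big\{\frac{\gamma'}\gamma,\frac\gamma{\gamma'}\Big\}|d_{ab}[\gamma']|\frac{d\gamma'}{\gamma'}+\frac\varepsilon\gamma\Big).$$

*The implied constant is absolute.*

*Proof.* Interpolate linearly, with parameter $\vartheta\in[0,1]$, from $(\theta_b,Q_b)$ to $(\theta_a,Q_a)$. The bounds $D\le\tau[\gamma]\le2D$ are preserved, so $g\le2/\sqrt\tau$. After parabolic rescaling by $\sqrt\tau$, the function $m$ is a bounded solution of a viscous Burgers equation with bounded coefficient. Interior estimates and (3.5) give, for $t\le t^*=\theta(\beta)$,

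$$c\sqrt\tau\le\ell\le C\sqrt\tau,\qquad|\chi'|\le C/\tau.$$

Also $\theta(\gamma)\ge3/4$ for $\gamma\ge4$. By approximation, we may compute with smooth strictly increasing paths having $\theta(0)>0$. We write $\tau'=Q-t'$.

*Step 1: the kernel.* For $r\le t$, set

$$G^t(r,x)=\mathbb E[1-M_t^2\mid X_r=x],\qquad h^t=-\tfrac12\partial_xG^t.$$

Linearizing the Parisi equation gives $\delta m(r,x)=\int_r^Qh^{t'}(r,x)\,\delta g(t')\,dt'$. Linearizing the drift of $X$ then gives $\delta u(t)=-\int K(t,t')\,\delta g(t')\,dt'$. The kernel $K$ is symmetric, and for $t'\le t$

$$K(t,t')=2\,\mathbb E(mh^t)(t',X_{t'})+2\int_0^{t'}g\,\mathbb E(h^th^{t'})(r,X_r)\,dr.$$

The function $h^t$ solves $\partial_rh+\frac12h''+(gmh)'=0$, with terminal value $m\chi$. On $x\ge0$, the function $m\chi$ is a backward supersolution, because $\chi'\le0$. Hence $0\le h^t\le m\chi$ there. Integration by parts and (3.6) give, at any time $r\le t$,

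$$2\,\mathbb E(mh^t)=\mathbb E[(\chi+mP'/P)G^t]\le2u(t)/\ell(r).\tag{6.2}$$

Therefore, for $t'\le t$,

$$0\le K(t,t')\le2u(t)\Big(\frac1{\ell(t')}+\int_0^{t'}\frac g{\ell^2}\,dr\Big)\le\frac{Cu(t)}{\sqrt{\tau'}}.\tag{6.3}$$

For a lower bound, note that $e^{g\Phi}G^t$ is nonincreasing in $|x|$. This holds at $r=t$ by (3.5). Backward in time it evolves by the heat flow with killing rate $\dot g\Phi$, which preserves the property. So $2mh^t\ge gm^2G^t$. Adding the identity in (6.2), and using (3.5) and (3.6),

$$4\,\mathbb E(mh^t)\ge\mathbb E[(g-|X_r|/r)\,G^t].$$

By (3.6), $PG^t/\varphi_r$ is nonincreasing in $|x|$, so $\mathbb E(|X_r|G^t)\le\sqrt r\,u(t)$. We conclude that

$$K(t,t')\ge\tfrac12\big(g(t')-t'^{-1/2}\big)u(t)\qquad(t'\le t).\tag{6.4}$$

*Step 2: loss of memory.* After a perturbation has ended, $f=\delta\log P$ solves $\partial_tf=\frac12f''-wf'$. Equivalently,

$$f(t,x)=\mathbb E[f(r,X_r)\mid X_t=x],$$

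since the reversed diffusion has drift $-w$. As $w'\ge1/t$, this conditional expectation multiplies Lipschitz constants by at most $r/t$.

For a unit impulse of $g$ at $t'$, formula (3.1) and the forward equation give

$$f(t'+,x)=-\tfrac12gG^{t'}+\frac12\int_{[0,t']}\mathbb E[G^{t'}(r,X_r)\mid X_{t'}=x]\,dg(r)-\chi-mP'/P.$$

The first two terms together have Lipschitz constant at most $2g/\ell$. For the others use $|\chi'|\le C/\tau'$, $|x|\chi\le1$, and $0\le w'\le w'(0)\le g/\ell+1/t'$, which follows from (3.4) and (3.6). The total Lipschitz constant is at most $C/(t'\tau')$. Hence $|f'(t,\cdot)|\le C/\tau'$ for $t\ge\max\{t',3/4\}$.

We index functions by the remaining time $\tau$, so that increasing $Q$ prepends an interval with $g=0$. The corresponding variation $f_*$ of $\log P$ equals $\partial_t\log\varphi_t$ for small $t$. The maximum principle and $w'\ge1/t$ give $|f_*'|\le|x|/t^2$.

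Let $3/4\le t\le t_2\le t^*$, and tilt the law of $X$ by $(1-M_{t_2}^2)/u(t_2)$. Lemma 5 and the monotonicity of $P\sqrt{1-m^2}$ bound the tilted density of $X_{t_2}$ by $C\ell^{-1}\operatorname{sech}(x/2\ell)$. The reversed drift points inward, so the tilted second moment of $X_t$ is at most $C\tau(t)$.

The tilted mean of $f(t,X_t)$ is $-K(t_2,t')/u(t_2)$. It is thus within $C\sqrt\tau/\tau'$ of $f(t,0)$. Taking $t_2=t$ and $t_2=t^*$ gives

$$\Big|\frac{K(t,t')}{u(t)}-\frac{K(t^*,t')}{u(t^*)}\Big|\le\frac{C\sqrt\tau}{\tau'}\qquad(t'\le t).\tag{6.5}$$

The same argument with $f_*$ shows that the values of $\partial_Q\log u$ at $t$ and at $t^*$ differ by at most $C\sqrt\tau$.

*Step 3: integration.* With $t=\theta(\gamma)$,

$$\partial_\vartheta\log u[\gamma]=\frac vu\,(D\,d_{ab})[\gamma]-\int_0^\beta\frac{K(t,\theta(\gamma'))}{u(t)}(D\,d_{ab})[\gamma']\,d\gamma'+(Q_a-Q_b)\,\partial_Q\log u.$$

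The first term is $O(|d_{ab}[\gamma]|)$ by (3.7). The last is a constant plus $O(\varepsilon/\gamma)$. For $\gamma'>\gamma$, use $K/u(t)\le C\gamma$, which follows from (6.3) by symmetry. For $\gamma'\le\gamma$, use (6.5). Integration in $\vartheta$ gives the claim, with

$$\alpha_{ab}(\gamma')=\gamma'D[\gamma']\int_0^1\frac{K(t^*,\theta(\gamma'))}{u(t^*)}\,d\vartheta.$$

The bounds on $\alpha_{ab}$ follow from (6.1), (6.3) and (6.4). ∎

### 6.2 Descent to the equilibrium measure

Without its error term, Lemma 11 is an equation of replicator type. We adapt the classical Lyapunov argument for such equations [14]. Put

$$\mathcal E(p)=p\cdot Sp,\qquad V(p)^2=\sum_{a,b}p_ap_b\,d_{ab}^2.$$

*Proof of Theorem 4.* Use the variable $y=\log\gamma$. Divide $[\log4,\log\beta]$ into equal intervals $[y_j,y_{j+1}]$ of length $L\in[L_0,2L_0]$, where $L_0\ge1$ is chosen below. Write $p^j,V_j,\mathcal E_j$ for the values at $y_j$, and set

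$$n_j=\sup_{y_j\le y\le y_{j+1}}|p(y)-p^j|_1,\qquad\bar n_j=\sum_ie^{-|i-j|/2}n_i+e^{-j/2}.$$

Let $\Delta_{ab}(y)$ be the increment of $\log(p_a/p_b)$ from $y_j$ to $y\in[y_j,y_{j+1}]$. Since $|d_{ab}(y)-d_{ab}(y')|\le\varepsilon|p(y)-p(y')|_1$, Lemma 11 gives

$$\Delta_{ab}(y)=-d_{ab}(y_j)\int_{y_j}^y\alpha_{ab}\,dy'+O\big(|d_{ab}(y_j)|+L\varepsilon\bar n_j\big).$$

Fix an absolute $L_0$ so large that

$$d_{ab}(y_j)\,\Delta_{ab}(y_{j+1})\le-3d_{ab}(y_j)^2+C\varepsilon\bar n_j|d_{ab}(y_j)|.\tag{6.6}$$

For small $\varepsilon$, all $|\Delta_{ab}|$ are at most one. Then

$$p_a(y)p_b^j-p_a^jp_b(y)=\nu_{ab}\,p_a^jp_b^j\,\Delta_{ab}(y),\qquad e^{-1}\le\nu_{ab}\le e.$$

The sum of the left side over $b$ is $p_a(y)-p_a^j$. Its sum against $d_{ab}(y_j)$ is $2(p(y)-p^j)\cdot Sp^j$. Consequently

$$n_j\le C(V_j+\varepsilon\bar n_j),\qquad\mathcal E_{j+1}-\mathcal E_j\le-V_j^2+C\varepsilon(V_j\bar n_j+\bar n_j^2).\tag{6.7}$$

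Fix $i$ and take $\ell^2$ norms over $j\ge i$. Young's inequality gives $\|\bar n\|\le C(\|n\|+\bar n_i)$. For small $\varepsilon$, the first inequality in (6.7) then gives $\|\bar n\|\le C(\|V\|+\bar n_i)$. Decreasing $\varepsilon_0$ if necessary, the error terms in the second inequality sum to at most $\frac12\|V\|^2+\bar n_i^2$. With $\Omega_i=\mathcal E_i-\mathcal E(p^*)+\bar n_i^2$, we obtain, uniformly in $T$,

$$\sum_{j\ge i}(V_j^2+\bar n_j^2)+\sup_{j\ge i}\big(\mathcal E_j-\mathcal E(p^*)\big)\le C\,\Omega_i.\tag{6.8}$$

From any sequence $T\to0$, extract a subsequence along which each $p^j$ and each $\bar n_j$ converges. By (6.8) with $i=0$, the limits satisfy $V_j\to0$ and $\bar n_j\to0$. A zero of $V$ is a critical point of $\mathcal E$ on a face of the simplex. By strict convexity there are finitely many such points. Since $|p^{j+1}-p^j|_1\to0$, the limiting sequence converges to one of them, say $\bar p$.

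By (3.7), (3.9) and (6.1), $p_a^0\ge c\lambda_a$. Since $|\Delta_{ab}|\le1$, all limiting $p_a^j$ are positive. Suppose that $(S\bar p)_a<\mathcal E(\bar p)$ for some $a$, and choose $b$ in the support of $\bar p$. Then $d_{ab}(y_j)$ has a negative limit, and (6.6) gives $p_a^j/p_b^j\to\infty$. This is impossible. Hence $(S\bar p)_a\ge\mathcal E(\bar p)$ for every $a$, which characterizes $p^*$.

It follows that $\Omega_i\to0$ when first $T\to0$ and then $i\to\infty$. By (6.8), in the same limit $p\to p^*$ uniformly on $[y_i,\log\beta]$. The right endpoint gives the first assertion.

For the second, take $b$ in the support of $p^*$. Then $d_{ab}\to\omega_a$ uniformly on the same interval. Lemma 11 gives $T^{C\omega_a+o(1)}\le p_a[\beta]\le T^{c\omega_a+o(1)}$, and $D[\beta]\asymp T^2$ by (6.1). ∎

## 7 Examples

### 7.1 Sherrington–Kirkpatrick model and communities

For SK the capacity is one, and $cT^2\le s(T)\le2T^2$ for $T\le1$.

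Now divide the sites into $k$ communities with $S_{ab}=1+\varepsilon\mathbf 1_{a=b}$ and $0<\varepsilon\le\varepsilon_0$. The equilibrium measure is uniform. By Theorem 4, each community carries asymptotically a fraction $1/k$ of the defects, however small it is. At $\varepsilon=0$ the fractions are $\lambda_a$, so the limits $T\to0$ and $\varepsilon\to0$ do not commute for unequal communities.

Alternatively, attach to SK a second species with no internal couplings and with $0<S_{12}<1/12$. By Theorem 3, any positive proportion of such spins makes the entropy linear.

### 7.2 Restricted and deep Boltzmann machines

Here the species are layers, and $S_{ab}>0$ exactly when $|a-b|=1$. Theorem 3 applies at every finite depth, for all widths and coupling strengths.

With equal strengths, the entropy is linear whenever some layer satisfies $\lambda_{a-1}+\lambda_{a+1}\le c_1\lambda_a$. In this case $\Pi_a\ge e^{-2}$, so that layer has defect density of order $T$. By (4.3), its neighbors have defect density $O(T^3)$.

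The restricted machine with two equal layers has the free energy of SK at a rescaled temperature [8, Sec. 9], and hence quadratic entropy. Both regimes therefore occur within one architecture.

### 7.3 Infinitely many species

The dichotomy requires finitely many species. For $0<\alpha<2$, take uncoupled SK blocks with proportions $2^{-j}$ and variances $2^{j-2j/\alpha}$, $j\ge1$. Applying Theorem 1 to each block gives

$$s(T)\asymp\sum_j2^{-j}\min\{1,2^{2j/\alpha}T^2\}\asymp T^\alpha.$$

Corollary 2 rules out exponents above two for all bounded variance matrices.

## 8 Conclusions

In a dense zero-field Ising network with finitely many species, the entropy and the defect density agree up to absolute factors, and both vanish either linearly or quadratically. In the linear regime, the leading entropy coefficient is that of a free gas of defects. When every species interacts with itself, the regime is quadratic and the capacity of the variance matrix limits the number of defects. For weak heterogeneity with a strictly convex quadratic form, the equilibrium measure determines where they lie.

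The entropy bounds and the dichotomy are statements about the spin system itself. The defect densities and the field densities in (2.3) are defined through the minimizers of (2.2). Two questions remain open here. The conditions in Theorem 3 are sufficient only, and do not decide the regime of every Boltzmann machine. We also expect Theorem 4 to hold without the restriction $\varepsilon\le\varepsilon_0$, which the proof uses to absorb the memory term of Lemma 11.
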